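\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newtheorem{theo}{Theorem}
\newtheorem{res}[theo]{Result}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A necessary and sufficient condition for the asymptotic normality of the likelihood moment estimators for heavy-tailed linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martig and H\"usler proved that the likelihood moment estimators of the Generalized Pareto parameters are asymptotically normal for a heavy-tailed linear process. They assumed geometrically decaying coefficients, strong mixing, a von Mises condition and two second-order conditions. We assume only the usual summability of the coefficients $c_j$ and one second-order condition. We show that the estimators based on $k$ excesses are asymptotically normal at rate $\sqrt k$ if and only if $\sum_{i,j}(|c_i|\wedge|c_j|)^{1/\gamma}<\infty$, where $\gamma$ is the extreme value index. For $\gamma\le1/2$ this covers all absolutely summable coefficients. Neither mixing nor a density is needed, and the asymptotic bias is explicit. We also derive the second-order condition from assumptions on the innovations alone, which leads to a faster rate of convergence for Pareto innovations.
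\end{abstract}

\section{Generalized Pareto fitting for a linear process with summable coefficients}

Let $Z_i$, $i\in\mathbb Z$, be independent copies of a random variable $Z$, and let
\begin{equation}
X_t=\sum_{j\in\mathbb Z}c_jZ_{t-j}. \tag{A.1}
\end{equation}
With $\gamma>0$ and $\alpha:=1/\gamma$, suppose that, as $x\to\infty$,
\begin{equation}
\Prob(|Z|>x)\text{ is regularly varying of index }-\alpha\quad\text{and}\quad \frac{\Prob(Z>x)}{\Prob(|Z|>x)}\text{ converges}, \tag{A.2}
\end{equation}
and that
\begin{equation}
0<\sum_j|c_j|^\delta<\infty\quad\text{for some }\delta\in(0,\alpha)\cap(0,1]. \tag{A.3}
\end{equation}
These are our \textbf{Assumptions 1--3}. Put $\|c\|:=\sum_j|c_j|^\alpha$ and $X^*:=\sum_j|c_jZ_{-j}|$. It is classical (\cite{DR}; \cite{Res}, Section 4.5) that they imply
\begin{equation}\label{tail}
\Prob(|X_0|>x)\sim\Prob(X^*>x)\sim\|c\|\Prob(|Z|>x).
\end{equation}
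The excesses of $|X_t|$ over a high threshold are therefore approximately Generalized Pareto with shape $\gamma$. Let $E_1,\dots,E_k$ be the excesses of the $k$ largest of $|X_1|,\dots,|X_n|$ over the $(k+1)$th largest. Ties are allowed. For fixed $r<0$, the likelihood moment estimators $(\hat\gamma,\hat\sigma)$ of Zhang \cite{Zhang} are the solution in $(0,\infty)^2$ of
\begin{equation}\label{LME}
\frac1k\sum_{i=1}^k\log\Big(1+\frac{\hat\gamma}{\hat\sigma}E_i\Big)=\hat\gamma,\qquad
\frac1k\sum_{i=1}^k\Big(1+\frac{\hat\gamma}{\hat\sigma}E_i\Big)^{r/\hat\gamma}=\frac1{1-r}.
\end{equation}

Even for independent data, a limit law requires control of the error of the Generalized Pareto approximation. Our \textbf{Assumption 4} is that $k=k(n)\to\infty$, that $k=O(n^{1-\varepsilon_0})$ for some $\varepsilon_0>0$, and that there are thresholds $q_n\to\infty$ and scales $\sigma_n\sim\gamma q_n$ such that
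\begin{equation}
B_n(y):=\sqrt k\Big\{\frac nk\Prob\Big(|X_0|>q_n+\sigma_n\frac{y-1}\gamma\Big)-y^{-\alpha}\Big\}\to B(y) \tag{A.4}
\end{equation}
locally uniformly on $(0,\infty)$, where $B$ is continuous and
\[
\limsup_{n\to\infty}\,\sup_{y\ge y_0}y^{\alpha-\varepsilon}|B_n(y)|<\infty\qquad\text{for all }y_0,\varepsilon>0 .
\]
All of this, including the bound on $k$, follows from the standard second-order extended regular variation condition (Corollary \ref{cor}).

For independent data the estimators were studied in \cite{Zhang,HLR}. For linear processes, Martig and H\"usler proved consistency \cite{MH1} and asymptotic normality \cite{MH2}, building on \cite{RS97,RLH}. Their normality theorem requires geometric decay of the $c_j$, strong mixing with conditions on the block lengths, a marginal density satisfying the von Mises condition, and two second-order conditions with negligible bias.

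Related tail estimators have been treated under $\beta$-mixing \cite{Drees} and under near epoch dependence of the extremes \cite{Hill}. A more recent substitute for mixing is tail adversarial stability. Bai and Zhang (\cite{BZ}, Corollary 3.10) verify it for linear processes whose innovations have a bounded density with a power bound. For $c_j=j^{-\varkappa}$, $j\ge1$, their condition for stability of order two reads $\varkappa>\max(2,1+2\gamma)$. Scheffel, Oesting and Stupfler \cite{SOS1,SOS2} obtain limit theorems with different rates for smooth innovations and non-summable coefficients, a case that we do not consider.

These works give sufficient conditions. We determine exactly for which coefficients in (A.3) asymptotic normality holds. Put
\[
\Phi:=\sum_{i,j\in\mathbb Z}(|c_i|\wedge|c_j|)^\alpha,\qquad
\Delta_n:=\sqrt k\begin{pmatrix}\hat\gamma-\gamma\\ \hat\sigma/\sigma_n-1\end{pmatrix}.
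\]
Theorem \ref{main} in Section 2 states that under Assumptions 1--4
\[
\Delta_n\overset D\to N(\mu,\Gamma)\quad\text{if }\Phi<\infty,\qquad\qquad |\Delta_n|\overset P\to\infty\quad\text{if }\Phi=\infty,
\]
with explicit $\mu$ and $\Gamma$. The innovations may be discrete, and the coefficients may have any signs and any order. Since $\Phi\le(\sum_j|c_j|^{\alpha/2})^2$, absolute summability suffices when $\alpha\ge2$. For $c_j=j^{-\varkappa}$ we obtain normality whenever $\varkappa>\max(1,2\gamma)$. The authors of \cite{MH2} also asked for a version of their theorem with hypotheses on the innovations only. Section 3 gives one for two wide classes of innovations.

\section{A criterion for the asymptotic normality of $(\hat\gamma,\hat\sigma)^T$}

Large values of a linear process are caused by single large innovations \cite{DR}. We show that this description is accurate up to $o_P(\sqrt k)$ for centered tail array sums, which reduces them to sums of independent variables. For Lipschitz functions this follows from the Efron--Stein inequality (Lemma \ref{ES}). The random threshold also requires indicator functions, and they are the main difficulty when there is no density (Lemma \ref{fine}).

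Assumptions 1--4 are in force up to and including Theorem \ref{main}. Inequalities are asserted for large $n$, and $C$ denotes constants that do not depend on $n$. After shifting the index and rescaling $Z$, we may assume $\max_j|c_j|=|c_0|=1$. Put
\[
u:=\sigma_n/\gamma,\qquad d:=q_n/u-1\to0,\qquad p:=k/n,\qquad\omega:=u^{-\delta},\qquad Y_t:=|X_t|/u-d .
\]
By (A.4) and \eqref{tail}, $\Prob(|Z|>uz)\sim pz^{-\alpha}/\|c\|$ for $z>0$. Hence $p=u^{-\alpha+o(1)}$, and the bound on $k$ gives
\begin{equation}\label{poly}
n\le\omega^{-C},\qquad p\log n=o(\omega).
\end{equation}
We truncate the innovations at a very high level:
\[
M:=k^{4/(\alpha-\delta)},\qquad\zeta_i:=\frac{Z_i}u\one\{|Z_i|\le Mu\},\qquad \zeta:=\zeta_0,\qquad\xi_t:=\sum_jc_j\zeta_{t-j}.
\]
Write $\tr x:=|x|\wedge1$ and $\ell(x):=\log(1+|x|)$. Then $\tr x\le2\ell(x)$ and $\ell(x)+\ell(x)^2\le C|x|^\delta$. Let $\mathcal F(L)$ be the class of functions $f$ on $\mathbb R$ that vanish on $[-1/2,1/2]$ and satisfy
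\begin{equation}\label{lip}
|f(x)-f(y)|\le L\,\ell(x-y).
\end{equation}
Let $\nu(dz):=\alpha z^{-\alpha-1}dz$ on $(0,\infty)$, and
\[
N(z):=\#\{j:|c_jz|>1\},\qquad D(z):=\sum_j\ell(c_jz)\le C|z|^\delta,\qquad H_f(z):=\sum_jf(c_jz).
\]
Then $\Phi=\int N^2d\nu$, and monotonicity of $N$ on $(0,\infty)$ gives
\begin{equation}\label{Nbound}
N(z)\le\sqrt\Phi\,|z|^{\alpha/2}.
\end{equation}
We shall also use that, for numbers $e_j\ge0$,
\begin{equation}\label{young}
\sum_{i\in\mathbb Z}\Big(\sum_{t=1}^ne_{t-i}\Big)^2\le n\Big(\sum_je_j\Big)^2 .
\end{equation}

\begin{res}\label{marg}
\begin{itemize}
\item[(a)] If $f$ satisfies \eqref{lip}, then $\E|f(X_0/u)-f(\xi_0)|\le CLpk^{-2}$.
\item[(b)] For fixed $z_0>0$ and all $z\ge z_0$, $\Prob(|\zeta|>z)\le Cpz^{-\alpha}$.
\item[(c)] For $3/4\le x\le5/4$ and $0\le w\le1/2$, $\Prob(||\xi_0|-x|\le w)\le Cp(w+k^{-1/2})$.
\item[(d)] For fixed $\varepsilon>0$, all $z\ge3/4$ and $\omega^{1/4}\le w\le1/8$,
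\[
\Prob(||\zeta|-z|\le wz)\le Cp(w+k^{-1/2})z^{-\alpha+\varepsilon}.
\]
\item[(e)] If $\Phi<\infty$, then $\E D(\zeta)^2\le C\omega$, and $\E N(a\zeta)^2\le Cp$ for fixed $a>0$.
\end{itemize}
\end{res}

\begin{proof}
By Potter's bound, the left side of (a) is at most $CL\E[|Z/u|^\delta;|Z|>Mu]\le CLpM^{-(\alpha-\delta)/2}$. Assumption 4 gives
\begin{align}
\Prob(|X_0|/u>z)&\le Cpz^{-\alpha}(1+k^{-1/2}z^\varepsilon), && z\ge z_0/2,\label{m1}\\
\Prob(||X_0|/u-z|\le wz)&\le Cp(w+k^{-1/2})z^{-\alpha+\varepsilon}, && z\ge3/4,\ w\le3/4.\label{m2}
\end{align}
The variable $X_0-c_0Z_0$ is independent of $Z_0$, and its modulus is at most $u\omega^{1/4}$ with probability at least $1/2$. So the probability that $|Z|/u$ lies in an interval is at most twice the probability that $|X_0|/u$ lies in its $\omega^{1/4}$-neighborhood. Thus \eqref{m2} gives (d). Likewise \eqref{m1} gives (b), because only $z\le M$ matters and $M^\varepsilon\le\sqrt k$ for small $\varepsilon$. For (c), majorize the indicator by a $[0,1]$-valued, $\sqrt k$-Lipschitz function that vanishes where $||y|-x|>w+k^{-1/2}$, and use (a) and \eqref{m2}.

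By (b), $\E N(a\zeta)^2=\sum_{i,j}\Prob(a(|c_i|\wedge|c_j|)|\zeta|>1)\le Cp\Phi$. Next, $D(z)\le C|z|^{\alpha/2}$ for $|z|\ge1$. For $\alpha\ge2$ this holds because $\delta\le1$. For $\alpha<2$ it follows from \eqref{Nbound} and $D(z)=\int_0^\infty N(z/v)(1+v)^{-1}dv$. Therefore, by (b) and \eqref{poly},
\[
\E D(\zeta)^2\le C\E|\zeta|^\delta+C\E[|\zeta|^\alpha;|\zeta|>1]\le C\omega+Cp\log n\le C\omega.\qedhere
\]
\end{proof}

We next linearize the estimating equations. Let $\tau$ be the $(k+1)$th largest of $Y_1,\dots,Y_n$, let $\hat\nu(y):=k^{-1}\sum_{t=1}^n\one\{Y_t>y\}$, and put
\[
\Psi(g,\theta,y):=\begin{pmatrix}
k^{-1}\sum_{t=1}^n\log(1+\theta(Y_t-y)_+)-g\\[3pt]
k^{-1}\sum_{t=1}^n\big[1-(1+\theta(Y_t-y)_+)^{r/g}\big]+r/(1-r)
\end{pmatrix}.
\]
With $\hat\theta:=\hat\gamma u/\hat\sigma$, the system \eqref{LME} reads $\Psi(\hat\gamma,\hat\theta,\tau)=0$. The following result does not require $\Phi<\infty$. Its consistency statements go back to \cite{RS95,MH1}, and the monotonicity used for uniqueness to \cite{Zhang}.

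\begin{res}\label{lin}
With probability tending to one, \eqref{LME} has exactly one solution in $(0,\infty)^2$, and $(\hat\gamma,\hat\theta,\tau)\overset P\to(\gamma,1,1)$. For any random points $\vartheta,\vartheta'\overset P\to(\gamma,1,1)$,
\begin{equation}\label{expand}
\Psi(\vartheta)-\Psi(\vartheta')=(J+o_P(1))(\vartheta-\vartheta'),
\end{equation}
where
\[
J:=\begin{pmatrix}-1&\dfrac\gamma{1+\gamma}&-\dfrac1{1+\gamma}\\[9pt]
\dfrac r{\gamma(1-r)^2}&\dfrac{-r}{(1-r)(1-r+\gamma)}&\dfrac r{\gamma(1-r+\gamma)}\end{pmatrix}.
\]
\end{res}

\begin{proof}
Fix $y>0$, and let $A:=\{|X_0|>uy\}$ and $\mathcal N:=\#\{j:|c_jZ_{-j}|>uy\}$. Both $\Prob(A)$ and $\E\mathcal N$ are asymptotic to $py^{-\alpha}$. So is $\Prob(A,\mathcal N\ge1)$, because for every $\varepsilon>0$ this event contains the disjoint events
\[
\Big\{|c_jZ_{-j}|>(1+\varepsilon)uy,\ \sum_{l\ne j}|c_lZ_{-l}|\le\varepsilon uy\Big\},\qquad j\in\mathbb Z.
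\]
Hence $\E|\one_A-\mathcal N|=\Prob(A)+\E\mathcal N-2\Prob(A,\mathcal N\ge1)=o(p)$. For each $j$, the normalized binomial variable $k^{-1}\sum_{t=1}^n\one\{|c_jZ_{t-j}|>uy\}$ tends to $|c_j|^\alpha y^{-\alpha}/\|c\|$ in $L^1$, and its mean is at most $C|c_j|^\delta$. Summing over $j$ and using $d\to0$, we get $\hat\nu(y)\to y^{-\alpha}$ in $L^1$. By monotonicity, the convergence in probability is uniform on $[1/2,\infty)$, and $\tau\overset P\to1$. Since $\E\hat\nu(y)\le Cy^{-\alpha/2}$ on this half-line,
\begin{equation}\label{L1}
\E\int_{1/2}^\infty|\hat\nu(y)-y^{-\alpha}|\frac{dy}y\to0 .
\end{equation}

Up to deterministic terms, the components of $\Psi$ and their partial derivatives (from the right in $y$) have the form
\[
\frac1k\sum_{t=1}^n\phi(Y_t-y)\one\{Y_t>y\}=\phi(0)\hat\nu(y)+\int_0^\infty\phi'(v)\hat\nu(y+v)\,dv,
\]
where $|\phi(0)|+(1+v)|\phi'(v)|$ is bounded, locally uniformly in $(g,\theta)$. They therefore converge in probability, locally uniformly on $(0,\infty)^2\times[1/2,\infty)$, to the continuous functions obtained by replacing $\hat\nu(y)$ with $y^{-\alpha}$. From $\int_1^\infty y^{-a}\nu(dy)=(1+a\gamma)^{-1}$ and its derivative in $a$, the limit of $\Psi$ vanishes at $(\gamma,1,1)$ and has Jacobian $J$ there. As $\Psi$ is locally Lipschitz, changing one coordinate at a time gives \eqref{expand}.

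Solve the first equation of $\Psi(g,\theta,\tau)=0$ for $g$ and substitute in the second component. This gives a continuous function $\chi_n(\theta)$. It converges in probability to a function $\chi$ with $\chi(1)=0$ and
\[
\chi'(1)=J_{21}J_{12}+J_{22}=\frac{r^2\gamma}{(1-r)^2(1+\gamma)(1-r+\gamma)}>0 .
\]
So $\chi_n$ has a zero in any given neighborhood of $1$ with probability tending to one.

With probability tending to one there are also two distinct positive excesses, and then $\chi_n$ is strictly increasing. To see this, let $v_i$ be the $k$ numbers $\log(1+\theta E_i/u)$ divided by their mean, and let $v_i'$ be those for some $\theta'>\theta$. Then $v_i'=\phi(v_i)$ for an increasing, strictly concave $\phi$ with $\phi(0)=0$. Since $\sum v_i=\sum v_i'$, the function $\phi$ has a unique positive fixed point $v^*$. For $v_i>0$, the difference $v_i-v_i'$ has the sign of $v_i'-v^*$. Convexity of $e^{rv}$ gives
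\[
k\{\chi_n(\theta')-\chi_n(\theta)\}=\sum_i(e^{rv_i}-e^{rv_i'})\ge\sum_i(re^{rv_i'}-re^{rv^*})(v_i-v_i')>0.\qedhere
\]
\end{proof}

The tail array sums that we need are generated by the even functions
\[
f_0(y):=\one\{|y|>1\},\qquad f_1(y):=\log(|y|\vee1),\qquad f_2(y):=1-(|y|\vee1)^{r\alpha}.
\]
They are dominated by $F(y):=\one\{|y|>1/2\}+f_1(y)$, and $f_1,f_2\in\mathcal F(C)$. The approximating sums are
\[
W(f):=k^{-1/2}\sum_{t=1}^n\sum_j\big\{f(c_j\zeta_{t-j})-\E f(c_j\zeta)\big\}.
\]

\begin{res}\label{clt}
Let $\Phi<\infty$ and let $f$ be a linear combination of $f_0,f_1,f_2$. Then $H_f\in L^2(\nu)$ and $W(f)\overset D\to N(0,\|c\|^{-1}\int H_f^2d\nu)$. If $f^{(n)}$ are even functions with $|f^{(n)}|\le CF$ that converge to $f$ uniformly on compact subsets of $[0,\infty)\setminus\{1\}$, then $W(f^{(n)})-W(f)\overset P\to0$.
\end{res}

\begin{proof}
We have $H_F(z)=N(2z)+\int_1^\infty N(z/v)\,dv/v$, and $N(\cdot/v)$ has $L^2(\nu)$-norm $v^{-\alpha/2}\sqrt\Phi$. So $H_F\in L^2(\nu)$ by Minkowski's inequality. Group the terms of $W$ by innovations and use \eqref{young} and Result \ref{marg}(b). The part of $W(f)$ or $W(f^{(n)})$ with $|j|>m$ then has variance at most
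\[
\frac Cp\E\Big(\sum_{|j|>m}F(c_j\zeta)\Big)^2\le C\int\Big(\sum_{|j|>m}F(c_jz)\Big)^2\nu(dz).
\]
This tends to $0$ as $m\to\infty$, so it suffices to consider $|j|\le m$ for fixed $m$. Up to a bounded number of negligible boundary terms, $W(f)$ is then $k^{-1/2}$ times a centered sum of $n$ independent copies of $h(\zeta)$, where $h(z):=\sum_{|j|\le m}f(c_jz)$. Regular variation and Result \ref{marg}(b) give $p^{-1}\E|h(\zeta)|^a\to\|c\|^{-1}\int|h|^ad\nu<\infty$ for $a=1,2,3$, and Lyapunov's theorem applies. In the same way $p^{-1}\E(f^{(n)}-f)^2(c_j\zeta)\to0$ for each $j$, which proves the last claim.
\end{proof}

The next lemma is stated conditionally, because that form is needed when $\Phi=\infty$.

\begin{lem}\label{ES}
Consider either of the following settings:
\begin{itemize}
\item[(i)] $\eta_i=\zeta_i$, $m=\infty$ and $\Phi<\infty$;
\item[(ii)] $\eta_i=Z_i/u$, and $m\in[1,\infty)$ is fixed.
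\end{itemize}
Let $\cG:=\sigma(\eta_i\one\{|\eta_i|>m\},\,i\in\mathbb Z)$, which is trivial in setting (i). For a $\cG$-measurable random function $f\in\mathcal F(L)$, put
\[
R:=\sum_{t=1}^n\Big\{f\Big(\sum_jc_j\eta_{t-j}\Big)-\sum_jf(c_j\eta_{t-j})\Big\}.
\]
Then $\E\Var(R\mid\cG)\le CkL^2\omega$.
\end{lem}

\begin{proof}
By (A.3) and $|f|\le L\ell$, the variable $R$ is square integrable. The quantity $|f(w+z)-f(w)-f(z)|$ is at most $2L(\ell(w)\wedge\ell(z))$, and it vanishes if $|w|,|z|\le1/4$. It is therefore at most
\begin{equation}\label{inter}
2L\big[\ell(z)\one\{|w|>1/4\}+\ell(w)\one\{|z|>1/4\}\big].
\end{equation}
Let $R_i$ be $R$ with $\eta_i$ replaced by $0$ and $f$ unchanged. Given $\cG$, the $\eta_i$ are independent, and those with $|\eta_i|>m$ are constant. The Efron--Stein inequality (\cite{BLM}, Theorem 3.1), which extends to countably many variables by martingale convergence, gives
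\[
\E\Var(R\mid\cG)\le\sum_i\E[(R-R_i)^2;|\eta_i|\le m].
\]
The $t$th term of $R-R_i$ is bounded by \eqref{inter} with $z=c_{t-i}\eta_i$ and $w=\sum_{l\ne i}c_{t-l}\eta_l$. Here $w$ is independent of $\eta_i$, and comparison with $X^*/u$ shows that $\Prob(|w|>1/4)\le Cp$ and $\E\ell(w)^2\le C\omega$. Given $\eta_i$, this term thus has $L^2$-norm at most
\[
CL\big[\sqrt p\,\ell(c_{t-i}\eta_i)+\sqrt\omega\,\one\{|c_{t-i}\eta_i|>1/4\}\big].
\]
Minkowski's inequality and \eqref{young} yield
\[
\E\Var(R\mid\cG)\le CnL^2\E\big[pD(\eta_0)^2+\omega N(4\eta_0)^2;\,|\eta_0|\le m\big].
\]
The last expectation is at most $Cp\omega$. In setting (i) this is Result \ref{marg}(e). In setting (ii) it holds because $D(z)^2\le C|z|^\delta$ and $N(4z)^2\le C\one\{|z|>1/4\}$ for $|z|\le m$.
\end{proof}

Lemma \ref{ES} handles an indicator that has been smoothed over a width $\omega^{1/4}$. We need the width $\varepsilon k^{-1/2}$, which can be much smaller. The next lemma covers the scales in between. Its main idea is to assign each innovation to whichever of two observations gives it the larger coefficient. This turns the marginal bound of Result \ref{marg}(c) into a bound for the pair.

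\begin{lem}\label{fine}
Let $\Phi<\infty$ and fix $\varepsilon>0$. Let $3/4\le x\le5/4$ and $\varepsilon k^{-1/2}\le s\le2\omega^{1/4}$, and write $I(w):=\{y:||y|-x|\le w\}$. If $h:\mathbb R\to[0,1]$ has Lipschitz constant $1/s$ and vanishes outside $I(s)$, then
\[
\Var\Big(\sum_{t=1}^nh(\xi_t)\Big)\le Ck\omega^{1/8},
\]
uniformly in $x$, $s$ and $h$.
\end{lem}

\begin{proof}
It suffices to show that $\sum_{t\in\mathbb Z}|\Cov(h(\xi_0),h(\xi_t))|\le Cp\omega^{1/8}$. All bounds below are uniform in $t$. By \eqref{poly} we can fix an integer $K\ge1$ with $\omega^{K/2}\le n^{-2}$. Put $\kappa:=1/(32(K+1))$. For given $t$ write
\[
a_l:=c_{-l},\quad b_l:=c_{t-l},\quad m_l:=|a_l|\wedge|b_l|,\quad S:=\xi_0=\sum_la_l\zeta_l,\quad T:=\xi_t=\sum_lb_l\zeta_l .
\]

\emph{Step 1: innovations that are large in both sums.} Let $\mathcal E_t:=\{m_l|\zeta_l|>\kappa\text{ for some }l\}$, and let a superscript $\circ$ denote conditioning on $\mathcal E_t^c$. Split $\E[h(S)(h(T)-\E h(T))]$ over $\mathcal E_t$ and its complement. Since $|\E^\circ h(T)-\E h(T)|\le\Prob(\mathcal E_t)$,
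\begin{equation}\label{split}
|\Cov(h(S),h(T))|\le|\Cov^\circ(h(S),h(T))|+\Prob(S\in I(s),\mathcal E_t)+\Prob(S\in I(s))\Prob(\mathcal E_t).
\end{equation}
We have $\sum_t\Prob(\mathcal E_t)\le\E N(\zeta/\kappa)^2\le Cp$, so the last terms sum to at most $Cp^2$. Next,
\[
\sum_t\Prob(S\in I(s),\mathcal E_t)\le\sum_l\E\big[N(\zeta_l/\kappa);\,S\in I(s),\ |a_l\zeta_l|>\kappa\big].
\]
The event $\{|S-a_l\zeta_l|>\omega^{1/4}\}$ is independent of $\zeta_l$. By Markov's inequality for the $\delta$th moment, its probability is at most $C\omega^{3/4}$. These events contribute at most $C\omega^{3/4}\E N(\zeta/\kappa)^2\le Cp\omega^{3/4}$ in total.

On the complementary event, $S\in I(s)$ forces $a_l\zeta_l\in I(3\omega^{1/4})$. Then $|a_l|\ge1/(2M)$, and $N(\zeta_l/\kappa)\le C|a_l|^{-\alpha/2}$ by \eqref{Nbound}. Apply Result \ref{marg}(d) with $z=x/|a_l|$ and $w=4\omega^{1/4}$, noting that $k^{-1/2}\le C\omega^{1/4}$. For any $\varepsilon'>0$, the remaining contribution is at most
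\[
Cp\omega^{1/4}\sum_{l:|a_l|\ge1/(2M)}|a_l|^{\alpha/2-\varepsilon'}\le Cp\omega^{1/4}M^{2\varepsilon'}\sum_l|a_l|^{\alpha/2+\varepsilon'}.
\]
The last series converges by \eqref{Nbound}, and $M^{2\varepsilon'}\le\omega^{-1/8}$ for small $\varepsilon'$ by \eqref{poly}. So the last two terms of \eqref{split} sum over $t$ to at most $Cp\omega^{1/8}$.

\emph{Step 2: joint concentration.} Under $\Prob^\circ\le2\Prob$ the $\zeta_l$ are still independent, and $|\zeta_l|$ is stochastically smaller than under $\Prob$. Let $(\zeta_l')$ be an independent copy of $(\zeta_l)$ under $\Prob^\circ$. Fix $z_0$ with $\Prob(|Z|\le z_0)\ge1/2$, and put
\[
\bar\zeta_l:=\max(|\zeta_l|,|\zeta_l'|,z_0/u),\qquad
\varrho_t:=\sum_l\E^\circ\big[\tr{a_l\bar\zeta_l}\tr{b_l\bar\zeta_l}\big],\qquad
\lambda_0:=\max(s,\omega^{-1/4}\varrho_t^{1/2}).
\]
Then $m_l\bar\zeta_l\le\kappa$ and $\sum_l\E^\circ(m_l\bar\zeta_l)^2\le\varrho_t$. By Result \ref{marg}(e),
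\begin{equation}\label{rho}
\sum_t\varrho_t\le8\E D(\zeta)^2+4D(z_0/u)^2\le C\omega .
\end{equation}
In particular $\lambda_0\le C\omega^{1/4}$.

For each $l$ let $\tilde\zeta_l$ be one of $\zeta_l,\zeta_l'$, chosen deterministically. For a set $\cJ$ of at most two indices, put $S_\cJ:=\sum_{l\notin\cJ}a_l\zeta_l$ and $T_\cJ:=\sum_{l\notin\cJ}b_l\tilde\zeta_l$. Call $(s_1,s_2)$ \emph{admissible} for $\cJ$ if $s_1,s_2\ge\lambda_0$, and if $s_1\ge|a_l|z_0/u$ and $s_2\ge|b_l|z_0/u$ for $l\in\cJ$. Restoring the omitted terms and using Result \ref{marg}(c), we get for admissible pairs
\begin{equation}\label{ac1}
\Prob^\circ(S_\cJ\in I(s_1))\le4\Prob^\circ(S\in I(3s_1))\le Cps_1\qquad\text{if }s_1\le1/8,
\end{equation}
and likewise for $T_\cJ$ and $s_2$.

Let $\pi(w):=pw$ for $w\le1/16$ and $\pi(w):=1$ otherwise. We claim that, for $\lambda_0\le\lambda\le\kappa$ and admissible $s_1,s_2\ge\lambda$,
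\begin{equation}\label{ac2}
\Prob^\circ\Big(S_\cJ\in I(s_1),\ T_\cJ\in I(s_2),\ \sup_{l\notin\cJ}m_l\bar\zeta_l\le\lambda\Big)\le C\pi(s_1)\pi(s_2)+4n^{-2}.
\end{equation}
Write $S_\cJ=U+V'$ and $T_\cJ=U'+V$. Here $U,U'$ collect the terms with $|a_l|\ge|b_l|$, and $V,V'$ collect the others. The pairs $(U,U')$ and $(V,V')$ are independent, and the $l$th term of $U'$ or $V'$ has modulus at most $m_l\bar\zeta_l$. Since $\Var^\circ V'\le\varrho_t\le\omega^{1/2}\lambda^2$, Chebyshev's inequality and independence give, for every $w>0$,
\begin{equation}\label{restore}
\Prob^\circ(U+\E^\circ V'\in I(w))\le2\Prob^\circ(S_\cJ\in I(w+\lambda)).
\end{equation}
Let $V''$ be $V'$ without its terms of modulus exceeding $\lambda$. Then $|\E^\circ V''-\E^\circ V'|\le\varrho_t/\lambda\le\lambda$, and $V''=V'$ on the event in \eqref{ac2}. By Bennett's inequality (\cite{BLM}, Theorem 2.9), a sum of independent centered variables bounded by $b$, with total variance at most $v$, exceeds $y$ in modulus with probability at most $2(ev/(by))^{y/b}$. With $b=2\lambda$ this gives
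\[
\Prob^\circ(|V''-\E^\circ V''|>2K\lambda)\le2\omega^{K/2}\le2n^{-2}.
\]
The same statements hold for $U'$. Apart from a set of probability $4n^{-2}$, the event in \eqref{ac2} therefore implies the two independent events
\[
U+\E^\circ V'\in I(s_1+(2K+1)\lambda),\qquad V+\E^\circ U'\in I(s_2+(2K+1)\lambda).
\]
As $(2K+2)\lambda\le1/16$, \eqref{restore} and \eqref{ac1} bound their probabilities by $C\pi(s_1)$ and $C\pi(s_2)$. This proves \eqref{ac2}. Since $ps^2\ge\varepsilon^2/n$, the right side of \eqref{ac2} is at most $Cp\tr{s_1}\tr{s_2}$ whenever $s_1\wedge s_2\le1/16$.

We now remove the restriction on the supremum. If $\cJ$ has at most one element, $(s_1,s_2)$ is admissible and $s_1\wedge s_2\le1/32$, then
\begin{equation}\label{ac3}
\Prob^\circ(S_\cJ\in I(s_1),\ T_\cJ\in I(s_2))\le Cp\tr{s_1}\tr{s_2}.
\end{equation}
If $s_1\vee s_2>1/32$, this follows from \eqref{ac1}. So let $s_1,s_2\le1/32$. The part of the event where $\sup_{l\notin\cJ}m_l\bar\zeta_l\le\lambda_0$ is covered by \eqref{ac2}. On the rest, the supremum is attained at some $l\notin\cJ$ with $\lambda:=m_l\bar\zeta_l\in(\lambda_0,\kappa]$. Condition on $(\zeta_l,\zeta_l')$, and apply \eqref{ac2} to $\cJ\cup\{l\}$ with the admissible pair
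\[
s_1':=s_1+|a_l|\bar\zeta_l,\qquad s_2':=s_2+|b_l|\bar\zeta_l .
\]
We have $s_1'\wedge s_2'\le1/32+\kappa\le1/16$. Since $s_1$ and $\tr{a_l\bar\zeta_l}$ are both at least $\lambda_0$, we also have $\tr{s_1'}\le2s_1\tr{a_l\bar\zeta_l}/\lambda_0$, and similarly for $s_2'$. Integrating and summing over $l$ gives the bound $Cps_1s_2\varrho_t/\lambda_0^2\le Cps_1s_2$. This proves \eqref{ac3}.

\emph{Step 3: the conditional covariance.} If $\lambda_0>s$, use \eqref{ac1} and \eqref{ac3} with $\cJ=\emptyset$, $\tilde\zeta_l=\zeta_l$ and $s_1=s_2=\lambda_0$. They give
\[
|\Cov^\circ(h(S),h(T))|\le Cp\lambda_0^2=Cp\omega^{-1/2}\varrho_t .
\]
If $\lambda_0=s$, decompose $h(S)$ and $h(T)$ into martingale differences along the filtration $\sigma(\zeta_l,\,l\le i)$, as in the proof of the Efron--Stein inequality. This gives the standard identity
\begin{align*}
\Cov^\circ(h(S),h(T))=\frac12\sum_i\E^\circ\Big[&\big\{h(S_{\{i\}}+a_i\zeta_i)-h(S_{\{i\}}+a_i\zeta_i')\big\}\\
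&\times\big\{h(T_{\{i\}}+b_i\zeta_i)-h(T_{\{i\}}+b_i\zeta_i')\big\}\Big],
\end{align*}
where in the $i$th term $\tilde\zeta_l=\zeta_l$ for $l<i$ and $\tilde\zeta_l=\zeta_l'$ for $l>i$. The first factor has modulus at most
\[
\tr{2a_i\bar\zeta_i/s}\,\one\{S_{\{i\}}\in I(s+|a_i|\bar\zeta_i)\},
\]
and the second is bounded in the same way. Given $(\zeta_i,\zeta_i')$, the bound \eqref{ac3} applies because $s+m_i\bar\zeta_i\le1/32$. Since $\tr{2y/s}\tr{s+y}\le3\tr y$ for $y\ge0$, we obtain $|\Cov^\circ(h(S),h(T))|\le Cp\varrho_t$.

By \eqref{rho}, the conditional covariances sum in modulus to at most $Cp\omega^{1/2}$. Together with Step 1 this proves the lemma.
\end{proof}

We can now expand the two estimating equations and the random threshold jointly. Put
\[
G_i:=W(f_i)+\int_{[1,\infty)}B\,df_i,\qquad i=0,1,2,
\]
where $df_0$ is the unit mass at $1$.

\begin{theo}\label{joint}
If $\Phi<\infty$, then
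\[
\sqrt k\,\Psi(\gamma,1,1)=(G_1,G_2)^T+o_P(1)\qquad\text{and}\qquad\sqrt k(\tau-1)=\gamma G_0+o_P(1).
\]
\end{theo}

\begin{proof}
Write $\widetilde W(f):=k^{-1/2}\sum_{t=1}^n\{f(X_t/u)-\E f(X_0/u)\}$. By Result \ref{marg}(a), replacing $X_t/u$ with $\xi_t$ changes this by $o_P(1)$ whenever $f\in\mathcal F(C\sqrt k)$.

For $i=1,2$ let $f_i^{(n)}(y):=f_i(|y|-d)$, which belongs to $\mathcal F(C)$. Then
\[
\sqrt k\,\Psi_i(\gamma,1,1)=\widetilde W(f_i^{(n)})+\int_1^\infty B_n\,df_i .
\]
Lemma \ref{ES}(i), Result \ref{clt} and dominated convergence give the first claim.

For the second claim, let $g_{x,s}(y):=\min\{1,(|y|-x)_+/s\}$. Fix $\varepsilon>0$, put $s_i:=2^i\varepsilon k^{-1/2}$, and let $i^*\ge0$ be the first index with $s_{i^*}\ge\omega^{1/4}$. For any deterministic $x=x_n\to1$, write
\[
g_{x,s_0}=g_{x,s_{i^*}}+\sum_{i=1}^{i^*}(g_{x,s_{i-1}}-g_{x,s_i}).
\]
The $i$th difference satisfies the hypotheses of Lemma \ref{fine} with $s=s_i$. After the replacement by $\xi_t$, the sum of the differences thus contributes to $\widetilde W(g_{x,s_0})$ a term of $L^2$-norm at most $C\omega^{1/16}\log k$. This tends to $0$ by \eqref{poly}. Moreover, $g_{x,s_{i^*}}\in\mathcal F(2\omega^{-1/4})$ and $s_{i^*}\to0$. Lemma \ref{ES}(i) and Result \ref{clt} now give
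\begin{equation}\label{ramp}
\widetilde W(g_{x,s_0})=W(f_0)+o_P(1).
\end{equation}
Fix $v\in\mathbb R$ and take $x=1+d+v/\sqrt k$. Then $g_{x,s_0}(y)\le\one\{|y|>x\}\le g_{x-s_0,s_0}(y)$. By (A.4), the expectations of the two bounds at $y=X_0/u$ are
\[
p\big\{1+k^{-1/2}\big(B(1)-\alpha v\mp\alpha\varepsilon/2+o(1)\big)\big\}.
\]
Since $\varepsilon$ is arbitrary, \eqref{ramp} implies
\[
\sqrt k\{\hat\nu(1+v/\sqrt k)-1\}=G_0-\alpha v+o_P(1).
\]
The left side is nonpositive exactly when $\sqrt k(\tau-1)\le v$. As $G_0$ is tight, applying this on arbitrarily long and fine finite grids of values $v$ proves the second claim.
\end{proof}

To state the main theorem, define the vector-valued function
\[
\psi:=\binom{1-r}{r-2}f_0+\frac{1+\gamma}{\gamma r}\binom{r-1}{1}f_1+\frac{(1-r)^2(1-r+\gamma)}{r^2}\binom{-1}{1}f_2 .
\]

\begin{theo}\label{main}
Let Assumptions 1--4 hold and let $r<0$. With probability tending to one, \eqref{LME} has a unique solution $(\hat\gamma,\hat\sigma)\in(0,\infty)^2$.
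\begin{itemize}
\item[(i)] If $\Phi<\infty$, then $\Delta_n=\sqrt k\,(\hat\gamma-\gamma,\ \hat\sigma/\sigma_n-1)^T\overset D\to N(\mu,\Gamma)$, where
\[
\mu:=\int_{[1,\infty)}B\,d\psi,\qquad
\Gamma:=\frac1{\|c\|}\int_0^\infty\Big(\sum_j\psi(c_jz)\Big)\Big(\sum_j\psi(c_jz)\Big)^T\alpha z^{-\alpha-1}dz .
\]
\item[(ii)] If $\Phi=\infty$, then $|\Delta_n|\overset P\to\infty$.
\end{itemize}
\end{theo}

\begin{proof}
Existence and uniqueness were shown in Result \ref{lin}.

(i) Apply \eqref{expand} to $(\hat\gamma,\hat\theta,\tau)$ and $(\gamma,1,1)$. The first two columns of $J$ have determinant $-\chi'(1)\ne0$. By Theorem \ref{joint}, $\hat\gamma-\gamma$ and $\hat\theta-1$ are therefore $O_P(k^{-1/2})$. Since $\hat\sigma/\sigma_n=\hat\gamma/(\gamma\hat\theta)$, we have $\sqrt k(\hat\theta-1)=\Delta_{n,1}/\gamma-\Delta_{n,2}+o_P(1)$. The two rows of \eqref{expand} become
\begin{align*}
\Delta_{n,1}+\Delta_{n,2}&=\frac{1+\gamma}\gamma G_1-G_0+o_P(1),\\
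\Delta_{n,1}+(1-r)\Delta_{n,2}&=-\frac{(1-r)^2(1-r+\gamma)}rG_2-(1-r)^2G_0+o_P(1).
\end{align*}
Solving gives $\Delta_n=W(\psi)+\mu+o_P(1)$. Result \ref{clt} and the Cram\'er--Wold device complete the proof of (i).

(ii) We condition on the innovations that exceed $mu$ and show that the remaining ones already produce large fluctuations. Fix $m\ge1$ and $R_0>0$. Let $\Omega_n:=\{|\Delta_n|\le R_0\}$, and let $\eta_i$ and $\cG$ be as in Lemma \ref{ES}(ii). Write $\Psi_i(y):=\Psi_i(\gamma,1,y)$.

The function $y\mapsto\E[\Psi_1(y)\mid\cG]$ is continuous and nonincreasing. By \eqref{L1} it converges in $L^1$, for each $y\ge1/2$, to a strictly decreasing function that vanishes at $1$. So there is a $\cG$-measurable $\tau^*\in[3/4,5/4]$, with $\tau^*\overset P\to1$, that is a zero of it with probability tending to one.

For a linear combination $f$ of $f_1$ and $f_2$, put $f^*(y):=f(|y|-d-\tau^*+1)$. This is a $\cG$-measurable element of $\mathcal F(C)$. By Lemma \ref{ES}(ii),
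\begin{equation}\label{cond}
k^{-1/2}\sum_{t=1}^n\big\{f^*(X_t/u)-\E[f^*(X_t/u)\mid\cG]\big\}=W^*(f)+o_P(1),
\end{equation}
where $W^*(f)$ is $k^{-1/2}\sum_{i:|\eta_i|\le m}\sum_{t=1}^nf^*(c_{t-i}\eta_i)$ minus its conditional mean. Only the finitely many coefficients with $|c_j|m>1/2$ occur in this sum. Given $\cG$, the terms indexed by $i$ are independent and bounded by $Ck^{-1/2}$. There are $n(1+o_P(1))$ terms equal to $k^{-1/2}H_{f^*}(\eta_i)$, and a bounded number of boundary terms. Since $|f^*(y)-f(y)|\le C|d+\tau^*-1|\one\{|y|>1/2\}$, regular variation gives
\[
\Var(W^*(f)\mid\cG)\overset P\to v_m(f):=\frac1{\|c\|}\int_0^mH_f^2\,d\nu<\infty .
\]
The choice $f=f_1$ shows that $\sqrt k\,\Psi_1(\tau^*)=O_P(1)$.

Now apply \eqref{expand} to $(\gamma,1,\tau^*)$ and $(\hat\gamma,\hat\theta,\tau)$. The first row gives $\sqrt k(\tau^*-\tau)\one_{\Omega_n}=O_P(1)$. Eliminating $\tau^*-\tau$ between the two rows, we find that on $\Omega_n$
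\[
\big|\sqrt k\{J_{23}\Psi_1(\tau^*)-J_{13}\Psi_2(\tau^*)\}\big|\le R_1+o_P(1),
\]
where $R_1$ depends only on $R_0$, $\gamma$ and $r$. Take $f:=J_{23}f_1-J_{13}f_2$. By \eqref{cond}, the expression inside the modulus is $W^*(f)+o_P(1)$ plus a $\cG$-measurable variable. The Berry--Esseen theorem, applied conditionally on $\cG$, yields
\[
\limsup_{n\to\infty}\Prob(\Omega_n)\le(R_1+1)\,v_m(f)^{-1/2}.
\]

It remains to show that $v_m(f)\to\infty$ as $m\to\infty$, that is, $H_f\notin L^2(\nu)$. Since $f$ changes sign, cancellation has to be excluded. For $y>0$ we have
\begin{equation}\label{invert}
\frac{r\alpha J_{23}}{\alpha+1}f_1(y)=f(y)-(\alpha+1-r\alpha)\int_1^\infty f(vy)v^{-\alpha-2}dv .
\end{equation}
Indeed, direct integration gives $\int_1^\infty f(v)v^{-\alpha-2}dv=0$, which settles the case $y\le1$. For $y>1$, insert $f(vy)=f(v)+J_{23}f_1(y)-J_{13}v^{r\alpha}f_2(y)$.

Sum \eqref{invert} over $y=|c_j|z$, $j\in\mathbb Z$. Fubini's theorem applies because $\sum_j|f(c_jz)|\le Cz^\delta$. The $L^2(\nu)$-norm of $H_f(v\,\cdot)$ is $v^{\alpha/2}$ times that of $H_f$. So $H_f\in L^2(\nu)$ would imply $H_{f_1}\in L^2(\nu)$, by Minkowski's inequality. Since $H_{f_1}(ez)\ge N(z)$, this would give $\Phi<\infty$, a contradiction.
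\end{proof}

\begin{rem}
The same expansion covers the Hill estimator. If (A.4) holds with $\sigma_n=\gamma q_n$, then $d=0$ and the Hill estimator equals $\gamma+\Psi_1(\gamma,1/\tau,\tau)$. For $\Phi<\infty$, \eqref{expand} and Theorem \ref{joint} show that $\sqrt k$ times its error is $G_1-\gamma G_0+o_P(1)$. The function $f=f_1-\gamma f_0$ satisfies $\int f(z)f(wz)\nu(dz)=\gamma^2$ for all $w\ge1$. The limit is therefore normal with variance $\gamma^2\Phi/\|c\|$, the value obtained in \cite{RS97} under stronger assumptions.
\end{rem}

We close the section with the form that the theorem takes under second-order extended regular variation. Let $Q(t):=\inf\{x:\Prob(|X_0|>x)\le1/t\}$.

\begin{cor}\label{cor}
Let Assumptions 1--3 hold. Suppose that there are $\rho\le0$, a positive function $\sigma$ and a function $A(t)\to0$ of constant sign such that, for $x>0$,
\begin{equation}\label{2erv}
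\lim_{t\to\infty}\frac1{A(t)}\Big\{\frac{Q(tx)-Q(t)}{\sigma(t)}-\frac{x^\gamma-1}\gamma\Big\}=\Lambda_\rho(x):=\int_1^xs^{\gamma-1}\int_1^sv^{\rho-1}dv\,ds .
\end{equation}
Let $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$. Then Assumption 4 holds with $q_n=Q(n/k)$ and $\sigma_n=\sigma(n/k)$, and Theorem \ref{main} applies with
\[
\mu=\frac\lambda{(1-\rho)(1-r-\rho)}\binom{1-r}{-\rho}.
\]
\end{cor}

\begin{proof}
We use the following standard consequences of \eqref{2erv} (\cite{dHF}, Sections 1.2 and 2.3). First, $\sigma(t)\sim\gamma Q(t)$, and $|A|$ is regularly varying of index $\rho$. Second, the convergence is locally uniform. Third, for $x_0,\varepsilon>0$, the expression under the limit is $O(x^{\gamma+\varepsilon})$, uniformly in $x\ge x_0$ and large $t$.

The first fact gives $\sqrt k\le(n/k)^{1-\rho}$ for large $n$, and hence the required bound on $k$. The other two show that $Q_n(x):=Q(nx/k)/u-d$ satisfies
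\[
\sqrt k(Q_n(x)-x^\gamma)\to\gamma\lambda\Lambda_\rho(x)\ \text{ locally uniformly},\qquad Q_n(x)=x^\gamma(1+O(k^{-1/2}x^\varepsilon)),\quad x\ge x_0.
\]
Now $p^{-1}\Prob(Y_0>y)\le1/x$ if and only if $Q_n(x)\le y$. Inversion gives (A.4) with $B(y)=\lambda y^{-\alpha-1}\Lambda_\rho(y^\alpha)$. It also gives $|B_n(y)|\le Cy^{-\alpha+\alpha\varepsilon}$ for $y\ge y_0$ with $y^{2\alpha\varepsilon}\le\sqrt k$. For larger $y$, Potter's bound gives $|B_n(y)|\le C\sqrt k\,y^{-\alpha+\varepsilon}\le Cy^{-\alpha+\varepsilon+2\alpha\varepsilon}$. So Assumption 4 holds.

Direct integration shows that, for $s>0$,
\begin{equation}\label{mellin}
\mathbf m(s):=\int_{[1,\infty)}y^{-s}d\psi(y)=\frac{s-\alpha-1}{s(s-r\alpha)}\binom{(1-r)(s-\alpha)}{\alpha-(2-r)s}.
\end{equation}
For $\rho\notin\{0,-\gamma\}$, the function $B$ is a linear combination of $y^{-\alpha(1-\rho)}$, $y^{-\alpha}$ and $y^{-\alpha-1}$. Since $\mathbf m(\alpha+1)=0$,
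\[
\mu=\frac\lambda\rho\Big\{\frac{\mathbf m(\alpha(1-\rho))}{\gamma+\rho}-\frac{\mathbf m(\alpha)}\gamma\Big\},
\]
which is the stated vector. The two remaining cases follow by continuity in $\rho$.
\end{proof}

The hypotheses of the main theorem of \cite{MH2} include \eqref{2erv} with $\lambda=0$, and their geometric decay implies (A.3) and $\Phi<\infty$. That theorem is thus a special case of Corollary \ref{cor}, with $\Gamma$ the covariance matrix denoted there by $L\Sigma L^T$. Assumptions 4--8 of \cite{MH2}, the second half of its Assumption 9, and its conditions on the auxiliary sequence $w_n$ can all be dropped.

\section{Verifying the second-order condition from the innovations}

Assumption 4 concerns the law of $X_0$, which is rarely known explicitly. Barbe and McCormick \cite{BM} expand such tails when the innovations have a smoothly varying distribution function, and the example in \cite{MH2} rests on their work. For second-order regular variation of finite sums see \cite{GHRS}. The expansions needed here are of the same kind, and they can be obtained without differentiability. We keep the normalization $\max_j|c_j|=1$, and write $\bar F(x):=\Prob(|X_0|>x)$, $\bar G(x):=\Prob(|Z|>x)$ and $X^{(j)}:=X_0-c_jZ_{-j}$.

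\begin{theo}\label{innov}
Let Assumptions 1--3 hold, and let $k\to\infty$ and $k/n\to0$.
\begin{itemize}
\item[(a)] Let $0\le\beta<\alpha\wedge1$. Suppose that, for some $A^*(x)\to0$ of constant sign,
\begin{equation}\label{2rv}
\lim_{x\to\infty}\frac{\bar G(xy)/\bar G(x)-y^{-\alpha}}{A^*(x)}=y^{-\alpha}\int_1^yv^{-\beta-1}dv,\qquad y>0 .
\end{equation}
Then $\bar F$ satisfies the same relation with $c^*A^*$ in place of $A^*$, where $c^*:=\sum_j|c_j|^{\alpha+\beta}/\|c\|$. If $q_n=Q(n/k)$ and $\sqrt kA^*(q_n)\to\lambda\in\mathbb R$, then Assumption 4 holds with $\sigma_n=\gamma q_n$ and $B(y)=c^*\lambda y^{-\alpha}\int_1^yv^{-\beta-1}dv$.
\item[(b)] Let $0<\beta<\alpha$ and $\beta\le2$. Suppose that, for real constants with $a^++a^->0$,
\begin{equation}\label{hall}
\Prob(\pm Z>x)=x^{-\alpha}\big(a^\pm+b^\pm x^{-1}+e^\pm x^{-\beta}+o(x^{-\beta})\big).
\end{equation}
Then, with $a_*:=(a^++a^-)\|c\|$ and the constants $x_*,e_*$ in \eqref{consts} below,
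\begin{equation}\label{hallX}
\bar F(x_*+x)=a_*x^{-\alpha}\big(1+e_*x^{-\beta}+o(x^{-\beta})\big).
\end{equation}
If $u:=(a_*n/k)^\gamma$ and $\sqrt k\,u^{-\beta}\to\lambda<\infty$, then Assumption 4 holds with $q_n=u+x_*$, $\sigma_n=\gamma u$ and $B(y)=\lambda e_*y^{-\alpha-\beta}$. The bias in Theorem \ref{main} is $\mu=\lambda e_*\mathbf m(\alpha+\beta)$, with $\mathbf m$ as in \eqref{mellin}.
\end{itemize}
\end{theo}

\begin{proof}
Choose $\beta'$ with $\beta<\beta'<\min(\alpha,\lfloor\beta\rfloor+1)$. By \eqref{tail}, $\sup_j\E|X^{(j)}|^{\beta'}\le\E(X^*)^{\beta'}<\infty$. For small $\varepsilon>0$ let $y:=x^{1-\varepsilon}$ and
\[
A_j:=\Big\{\sup_{l\ne j}|c_lZ_{-l}|\le y,\ \sum_{l\ne j}|c_lZ_{-l}|\le x/2\Big\},\qquad
S:=\sum_l|c_lZ_{-l}|\one\{|c_lZ_{-l}|\le y\}.
\]
We have $\sum_l\Prob(|c_lZ|>y)=y^{-\alpha+o(1)}$. Also $\E\exp(S/y)\le\exp(2\sum_l\E|c_lZ/y|^\delta)\le C$, so that $\Prob(S>x/2)\le C\exp(-x^\varepsilon/2)$. For large $x$ the events $A_j\cap\{|X_0|>x\}$ are disjoint. Outside their union, $|X_0|>x$ requires either $S>x/2$ or two terms of modulus exceeding $y$. For small $\varepsilon$ we therefore have $\sup_j\Prob(A_j^c)=O(x^{-\beta'})$ and
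\begin{equation}\label{onejump}
\bar F(x)=\sum_j\Prob(|c_jZ_{-j}+X^{(j)}|>x,\ A_j)+O(x^{-\alpha-\beta'}).
\end{equation}
In the $j$th term, $Z_{-j}$ is independent of $(X^{(j)},\one_{A_j})$, and $|X^{(j)}|\le x/2$ on $A_j$. Terms with $c_j=0$ vanish.

(a) The convergence in \eqref{2rv} is locally uniform, $|A^*|$ is regularly varying of index $-\beta$, and the quotient is $O(y^{-\alpha+\varepsilon})$ uniformly in $y\ge y_0$ and large $x$ (\cite{dHF}, Theorem 2.3.9). Let $|w|\le x/2$ and $z:=x/|c_j|\ge x$. Then $\Prob(|c_jZ+w|>x)$ lies between the two values
\[
\bar G(z(1\pm|w|/x))=\bar G(z)\big\{1+O(|w|/x)+o(A^*(z))\big\},
\]
uniformly in $j$ and $w$. By Potter's bound, $\bar G(z)\le C|c_j|^\delta\bar G(x)$, and the same inequality holds for $\bar G|A^*|$. As $\E\tr{X^{(j)}/x}=O(x^{-\beta'})$, \eqref{onejump} gives
\[
\bar F(x)=\sum_j\bar G(x/|c_j|)+o\big(\bar G(x)A^*(x)\big).
\]
Applying \eqref{2rv} termwise, with dominated convergence, proves the relation for $\bar F$. Its local uniformity implies $\bar F(x-)/\bar F(x)=1+o(A^*(x))$, so $(n/k)\bar F(q_n)=1+o(k^{-1/2})$. Assumption 4 now follows from the three facts quoted above, applied to $\bar F$. The bound on $k$ is obtained as in Corollary \ref{cor}.

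(b) The tails $\Prob(\pm c_jZ>x)$ have expansions of the form \eqref{hall}. Their coefficients $a_j^\pm,b_j^\pm,e_j^\pm$ are $|c_j|^\alpha a^\pm$, $|c_j|^{\alpha+1}b^\pm$ and $|c_j|^{\alpha+\beta}e^\pm$, with the superscripts exchanged if $c_j<0$. The remainders are $|c_j|^\alpha o(x^{-\alpha-\beta})$, uniformly in $j$. Insert these expansions in
\[
\Prob(|c_jZ+w|>x)=\Prob(c_jZ>x-w)+\Prob(-c_jZ>x+w),\qquad|w|\le x/2 .
\]
Replace each power of $1\mp w/x$ by its Taylor polynomial of degree $\lfloor\beta\rfloor$, with error $O(|w/x|^{\beta'})$. By H\"older's inequality, $\E[|X^{(j)}/x|^i;A_j^c]=O(x^{-\beta'})$ for $0\le i\le\beta$. We may thus drop $A_j$ when integrating the polynomials in \eqref{onejump}. With $\mu_j:=\E X^{(j)}$ if $\alpha>1$ and $\mu_j:=0$ otherwise, we obtain
\[
\bar F(x)=x^{-\alpha}\big(a_*+\bar bx^{-1}+\bar ex^{-\beta}+o(x^{-\beta})\big),
\]
where
\begin{align*}
\bar b&:=\sum_j\big[b_j^++b_j^-+\alpha\mu_j(a_j^+-a_j^-)\big],\\
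\bar e&:=\sum_j(e_j^++e_j^-)+\one\{\beta=2\}(\alpha+1)\sum_j\Big[\frac\alpha2(a_j^++a_j^-)\E(X^{(j)})^2+\mu_j(b_j^+-b_j^-)\Big].
\end{align*}
A shift of the argument removes the term $\bar bx^{-1}$ and gives \eqref{hallX} with
\begin{equation}\label{consts}
x_*:=\frac{\bar b}{\alpha a_*},\qquad e_*:=\frac{\bar e}{a_*}-\one\{\beta=2\}\frac{\alpha(\alpha+1)}2x_*^2 .
\end{equation}
Finally, $B_n(y)=\sqrt k\,u^{-\beta}y^{-\alpha-\beta}(e_*+o(1))$ uniformly in $y\ge y_0$, and $k=O(n^{2\beta/(2\beta+\alpha)})$. This is Assumption 4.
\end{proof}

\begin{ex}
Let $\Prob(Z>x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>2$, and let $(c_j)$ be any nonzero absolutely summable sequence. Then $\Phi<\infty$, and \eqref{hall} holds with $\beta=2$. By Theorems \ref{main} and \ref{innov}, the estimators are asymptotically normal whenever $k\to\infty$ and $k/n^{4/(4+\alpha)}$ has a finite limit. The bias vanishes if this limit is zero.

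The same innovations are treated in \cite{MH2}, for nonnegative, geometrically decaying coefficients and under two nondegeneracy conditions. As soon as two coefficients are positive, the hypotheses there force $k=o(n^{2/(2+\alpha)})$. The attainable rate $\sqrt k$ thus improves from $o(n^{1/(2+\alpha)})$ to $n^{2/(4+\alpha)}$. The reason is that the term of order $x^{-\alpha-1}$ in $\bar F$ is only a shift of location, which does not affect the excesses.
\end{ex}

\begin{ex}
Let $Z$ be the integer part of a Pareto variable with index $\alpha<2$, so that $Z$ has no density. Then \eqref{hall} holds for every $\beta<\alpha\wedge1$, with $b^\pm=e^\pm=0$. Take $k\to\infty$ with $k=o(n^{2\beta/(2\beta+\alpha)})$ for one such $\beta$. Let $c_j=j^{-\varkappa}$ for $j\ge1$ and $c_j=0$ otherwise, where $\varkappa>\max(1,\gamma)$. Assumptions 1--4 hold, and $\Phi=\sum_{j\ge1}(2j-1)j^{-\alpha\varkappa}$. Hence $\Delta_n\overset D\to N(\mathbf 0,\Gamma)$ if $\varkappa>2\gamma$. If $\varkappa\le2\gamma$, the estimators are still consistent by Result \ref{lin}, but $|\Delta_n|\overset P\to\infty$, although the coefficients are absolutely summable.
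\end{ex}

\begin{thebibliography}{99}
\bibitem{BZ} Bai, S., Zhang, T.: Tail adversarial stability for regularly varying linear processes and their extensions. arXiv:2205.00043
\bibitem{BM} Barbe, Ph., McCormick, W.P.: Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications. Mem. Amer. Math. Soc. 197 (2009)
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{DR} Davis, R., Resnick, S.: Limit theory for moving averages of random variables with regularly varying tail probabilities. Ann. Probab. 13, 179--195 (1985)
\bibitem{Drees} Drees, H.: Extreme quantile estimation for dependent data, with applications to finance. Bernoulli 9, 617--657 (2003)
\bibitem{GHRS} Geluk, J., de Haan, L., Resnick, S., St\u aric\u a, C.: Second-order regular variation, convolution and the central limit theorem. Stochastic Process. Appl. 69, 139--159 (1997)
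\bibitem{dHF} de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer (2006)
\bibitem{Hill} Hill, J.B.: On tail index estimation for dependent, heterogeneous data. Econometric Theory 26, 1398--1436 (2010)
\bibitem{HLR} H\"usler, J., Li, D., Raschke, M.: Extreme value index estimator using maximum likelihood and moment estimation. Comm. Statist. Theory Methods 45 (2016)
\bibitem{MH1} Martig, L., H\"usler, J.: On consistency of the likelihood moment estimators for a linear process with regularly varying innovations. arXiv:1507.03429
\bibitem{MH2} Martig, L., H\"usler, J.: Asymptotic normality of the likelihood moment estimators for a stationary linear process with heavy-tailed innovations. arXiv:1605.07854
\bibitem{Res} Resnick, S.: Extreme Values, Regular Variation, and Point Processes. Springer (1987)
\bibitem{RS95} Resnick, S., St\u aric\u a, C.: Consistency of Hill's estimator for dependent data. J. Appl. Probab. 32, 139--167 (1995)
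\bibitem{RS97} Resnick, S., St\u aric\u a, C.: Asymptotic behavior of Hill's estimator for autoregressive data. Stochastic Models 13, 703--721 (1997)
\bibitem{RLH} Rootz\'en, H., Leadbetter, M.R., de Haan, L.: On the distribution of tail array sums for strongly mixing stationary sequences. Ann. Appl. Probab. 8, 868--885 (1998)
\bibitem{SOS1} Scheffel, I., Oesting, M., Stupfler, G.: Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789
\bibitem{SOS2} Scheffel, I., Oesting, M., Stupfler, G.: Central limit theory for serial tail dependence estimators in heavy-tailed long memory linear time series. arXiv:2608.10944
\bibitem{Zhang} Zhang, J.: Likelihood moment estimation for the generalized Pareto distribution. Aust. N. Z. J. Stat. 49, 69--77 (2007)
\end{thebibliography}

\end{document}
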